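# Sharp Conditions on the Resolvent Coefficients for Strong Convergence of the Wei–Tan Scheme with Even Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the weak convergence of the Wei–Tan resolvent scheme can be improved to strong convergence. The setting is a real Hilbert space in which all the operators are subdifferentials of even convex functions. The resolvent coefficients are bounded away from zero but may be unbounded. Let $\phi$ be positive and nondecreasing. Requiring $\phi(n)r_n$ to be nondecreasing for each coefficient sequence $\{r_n\}$ guarantees strong convergence if and only if $\sum 1/\phi(n)=\infty$. In particular, the rule $r_{n+1}\ge r_n/(1+c/n)$ suffices exactly when $c\le1$. If all the operators share one coefficient sequence, then every constant $c$ suffices, but no sequence $c_n\to\infty$ does. The counterexamples use two bounded positive operators on $\ell^2$. They also give a decreasing sequence of positive contractions whose product, after a permutation of the factors, does not converge strongly.

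## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The resolvent of a maximal monotone operator $A$ with *coefficient* $r>0$ is $J_{rA}=(I+rA)^{-1}$.

Let $\mathcal E$ be the class of operators $\partial f$, where $f:H\to(-\infty,+\infty]$ is proper, lower semicontinuous, convex and even. Such an $f$ is minimal at $0$, and we normalize $f(0)=0$. Every bounded positive operator belongs to $\mathcal E$; here "positive" includes self-adjoint.

For $\partial f\in\mathcal E$, put
$$E_r(x)=\min_{y\in H}\Big\{rf(y)+\tfrac12\|x-y\|^2\Big\}.$$
This multiple of the Moreau envelope is nonnegative, even, convex and differentiable. The minimum is attained at $J_{r\partial f}x$, and $\nabla E_r=I-J_{r\partial f}$ (see [1]).

**Lemma 1.** *Let $\partial f\in\mathcal E$, $x,y\in H$ and $r,r'>0$. Write $J=J_{r\partial f}$, $d=x-Jx$ and $\Delta=\|x\|^2-\|Jx\|^2$. Then*

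(i) $\|d\|^2\le\Delta$ *and* $E_r(x)\le\Delta$;

(ii) $|\langle d,y\rangle|\le\Delta+E_r(y)$;

(iii) $E_r(y)\le2E_r(x)+\|x-y\|^2$;

(iv) $E_r(x)\le\max\{1,r/r'\}\,E_{r'}(x)$.

*Proof.* Monotonicity gives $\langle d,Jx\rangle\ge0$, so $\|d\|^2\le\langle d,x\rangle\le\Delta$. Convexity and evenness give $E_r(y)\ge E_r(x)+\langle d,\pm y-x\rangle$. This proves (ii), and the choice $y=0$ completes (i). For (iii), test the minimum defining $E_r(y)$ at $Jx$. Part (iv) follows from $f\ge0$. □

**Lemma 2** (Abel–Dini; see [2]). *If $t_n>0$ and $\sum t_n=\infty$, then $\sum_n t_n/(t_1+\dots+t_n)=\infty$.*

The proximal point method converges weakly [3], but in general not strongly [4]; a simple recent example for resolvent iterates is in [5]. Symmetry changes this. In 1975, Bruck [6] proved strong convergence of the gradient flow of an even convex function. In 1978, Brézis and Lions [7] proved it for the proximal point method with one operator in $\mathcal E$, with no upper bound on the coefficients. Baillon, Bruck and Reich [8] treated the iterates of one odd, asymptotically regular nonexpansive mapping. Variable relaxations of one linear mapping were recently treated in [9].

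With several operators, the order of the steps matters. In 1995, Sakai [10] proved strong convergence of quasi-periodic products of orthogonal projections. Unrestricted products of three orthogonal projections can diverge [11, 12]. In 2024, Ando, Miyamoto and Ozawa [13] proved Paszkiewicz's conjecture that $X_n\cdots X_1$ converges strongly whenever $X_1\ge X_2\ge\cdots$ are positive contractions. They also proved strong convergence of reordered products under additional hypotheses.

In 2014, Wei and Tan [14] studied two schemes for maximal monotone operators $A_1,\dots,A_N$ and $B_1,\dots,B_M$ in a Banach space. In a Hilbert space both reduce to
$$
\begin{aligned}
&x_1\in H,\qquad u_n=(1-\alpha_n)x_n,\\
&v_n=(1-\beta_n)x_n+\beta_nU_nu_n,\\
&x_{n+1}=\gamma_nx_n+(1-\gamma_n)W_nv_n,
\end{aligned}\tag{W}
$$
where
$$U_n=a_0I+\sum_{i=1}^Na_iJ_{r_{n,i}A_i},\qquad W_n=b_0I+\sum_{j=1}^Mb_jJ_{s_{n,j}B_j}\cdots J_{s_{n,1}B_1}.$$
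The weights $a_i,b_j$ are positive, $\sum a_i=\sum b_j=1$, and $\alpha_n,\beta_n,\gamma_n\in(0,1)$. Their remaining hypotheses on the parameters are equivalent to
$$\sum_n\alpha_n<\infty,\qquad\inf_n\beta_n>0,\qquad\sup_n\gamma_n<1,\tag{H1}$$
$$\inf_n r_{n,i}>0,\qquad\inf_n s_{n,j}>0\qquad\text{for all } i,j.\tag{H2}$$
If the set $D$ of common zeros is nonempty, then $\{x_n\}$ converges weakly to a point of $D$ [14, Theorem 12].

Two features of [14] suggest our question. Its Remark 13 stresses that each operator has its own coefficients, unlike the scheme of Shehu and Ezeora [15]. Also, the $p$-Laplacians whose common zeros are exhibited in its Proposition 19 are derivatives of even convex energies. For operators in $\mathcal E$, how much freedom in the coefficients is compatible with strong convergence, and does it matter whether they are shared?

Section 2 gives a sufficient condition for strong convergence. Section 3 constructs counterexamples and obtains two exact thresholds.

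* With separate coefficients, the condition that every $\phi(n)r_{n,i}$ and $\phi(n)s_{n,j}$ be nondecreasing suffices exactly when $\sum1/\phi(n)=\infty$ (Theorem 10).
* With one shared sequence, the condition $r_{n+1}\ge r_n/(1+c_n/n)$, for nondecreasing $c_n\ge0$, suffices exactly when $\{c_n\}$ is bounded (Theorem 11).

The counterexamples satisfy all the hypotheses of [14], so the convergence theorems there cannot assert strong convergence even for two bounded positive operators. Corollary 13 shows that reordered products in the setting of [13] do need an additional hypothesis.

Some of the ideas are borrowed. Section 2 combines the use of evenness in [6, 7] with Sakai's device of testing against an iterate whose step is unusually small [10]. Moving along quarter circles with little loss of norm goes back to Hundal [16]. Encoding many projections in a few operators by separating scales comes from [11, 12].

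## 2. Strong Convergence Theorems Based on the Moreau Envelope

In this section we write $A_{N+j}=B_j$ and $r_{n,N+j}=s_{n,j}$. If all the operators are in $\mathcal E$, then $0\in D$.

**Theorem 3.** *Let $A_1,\dots,A_{N+M}\in\mathcal E$, and assume* (H1) *and* (H2). *Put*
$$\rho_{k,n}=\max\Big\{1,\ \max_i\frac{r_{k,i}}{r_{n,i}}\Big\},\qquad\Lambda_n=\sum_{k=1}^n\rho_{k,n}.$$
*If $\sum_n1/\Lambda_n=\infty$, then the sequence generated by* (W) *converges strongly to a point of $D$.*

*Proof.* The proof has three steps, and only the last uses the hypothesis on $\Lambda_n$. Constants $C$ do not depend on the iteration indices.

Let $\zeta_{n,i}$ be the point at which the $i$th resolvent is evaluated in iteration $n$. Thus $\zeta_{n,i}=u_n$ for $i\le N$, $\zeta_{n,N+1}=v_n$, and $\zeta_{n,i+1}=J_{r_{n,i}A_i}\zeta_{n,i}$ for $i>N$. Let $d_{n,i}$, $\Delta_{n,i}$ and $E_{n,i}$ be the objects of Lemma 1 for the operator $A_i$, the coefficient $r_{n,i}$ and the point $\zeta_{n,i}$.

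*Step 1. The numbers $\varepsilon_n=\alpha_n+\sum_i\Delta_{n,i}$ are summable.*

Put $b_j'=b_j+\dots+b_M$. Convexity of $\|\cdot\|^2$ and $\|u_n\|\le\|x_n\|$ give
$$\|v_n\|^2\le\|x_n\|^2-\beta_n\sum_{i=1}^Na_i\Delta_{n,i},\qquad\|W_nv_n\|^2\le\|v_n\|^2-\sum_{j=1}^Mb'_j\Delta_{n,N+j}.$$
By (H1), $\|x_{n+1}\|^2\le\|x_n\|^2-c\sum_i\Delta_{n,i}$ for some $c>0$. Hence $\|x_n\|$ is nonincreasing and $\sum\varepsilon_n<\infty$.

*Step 2. We have $E_{n,i}(x_n)\le C\varepsilon_n$, and every weak cluster point of $\{x_n\}$ is in $D$.*

The scheme can be rewritten as
$$
\begin{aligned}
v_n&=x_n-\alpha_n\beta_nx_n-\beta_n\sum_{i=1}^Na_id_{n,i},\\
x_{n+1}&=x_n+(1-\gamma_n)\Big(v_n-x_n-\sum_{j=1}^Mb_j'd_{n,N+j}\Big).
\end{aligned}\tag{1}
$$
Therefore $\|\zeta_{n,i}-x_n\|\le\alpha_n\|x_1\|+\sum_l\|d_{n,l}\|$. Lemma 1(i) and (iii) now give $E_{n,i}(x_n)\le C\varepsilon_n$.

Let $\underline r>0$ be a lower bound for all the coefficients. By Lemma 1(iv), the envelope of $A_i$ with coefficient $\underline r$ tends to zero along $\{x_n\}$. It is weakly lower semicontinuous, so it vanishes at every weak cluster point. Such a point is therefore a zero of $A_i$.

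*Step 3. The sequence $\{x_n\}$ is Cauchy.*

For $k<n$, (1), Lemma 1(ii) and (iv), and Step 2 give
$$|\langle x_k-x_{k+1},x_n\rangle|\le\alpha_k\|x_1\|^2+\sum_i\big(\Delta_{k,i}+E_{k,i}(x_n)\big)\le C\varepsilon_k+C\rho_{k,n}\varepsilon_n.$$
Summing over $l\le k<n$, we obtain
$$
\begin{aligned}
\|x_l-x_n\|^2&=\|x_l\|^2-\|x_n\|^2-2\langle x_l-x_n,x_n\rangle\\
&\le\|x_l\|^2-\lim_k\|x_k\|^2+C\sum_{k\ge l}\varepsilon_k+C\Lambda_n\varepsilon_n\\
&=:\eta_l^2+C\Lambda_n\varepsilon_n,
\end{aligned}
$$
where $\eta_l\ge0$ and $\eta_l\to0$. Since $\sum\varepsilon_n<\infty$ and $\sum1/\Lambda_n=\infty$, we have $\Lambda_n\varepsilon_n\to0$ along a subsequence. Letting $n\to\infty$ along it gives $\|x_l-x_{l'}\|\le\eta_l+\eta_{l'}$. So $\{x_n\}$ converges strongly, and its limit is in $D$ by Step 2. □

**Corollary 4.** *Let all the operators be in $\mathcal E$, and assume* (H1) *and* (H2). *Each of the following conditions implies that* (W) *converges strongly to a point of $D$.*

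(a) *Every $\{\phi(n)r_{n,i}\}_n$ is nondecreasing, where $\phi$ is positive and nondecreasing and $\sum1/\phi(n)=\infty$.*

(b) *All the coefficients in iteration $n$ equal $r_n$, and $r_{n+1}\ge r_n/(1+c/n)$ for some constant $c\ge0$.*

(c) *$r_{n,i}=O(\log n)$ for every $i$.*

*Proof.* In case (a), $\Lambda_n\le\phi(n)\sum_{k\le n}1/\phi(k)$, and Lemma 2 applies. In case (c), $\Lambda_n=O(n\log n)$.

In case (b), if $\{r_n\}$ is bounded, then $\Lambda_n=O(n)$. Otherwise $r_m=\max_{k\le m}r_k$ for infinitely many $m$. For such an $m$ and $m\le n\le2m$, we have $r_k\le e^cr_n$ for all $k\le n$. Hence $\sum_{n=m}^{2m}1/\Lambda_n\ge e^{-c}/2$, and $\sum1/\Lambda_n$ diverges. □

## 3. Counterexamples Based on Two Positive Operators

We construct two operators whose resolvents imitate a long sequence of projections onto slowly turning lines. Each projection will be active on one time interval and nearly harmless on the others.

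Let $H_0$ have orthonormal basis $e_0,e_1,\dots$. Split $\{1,2,\dots\}$ into consecutive blocks $P_1,P_2,\dots$, called *stages*, with $|P_j|=K_j=2^{j+3}$. Put $\vartheta_j=\pi/(2K_j)$ and $y_0=e_0$. If $k$ is the $i$th element of $P_j$, define
$$y_k=\cos(i\vartheta_j)e_{j-1}+\sin(i\vartheta_j)e_j,\qquad z_k=\sin(i\vartheta_j)e_{j-1}-\cos(i\vartheta_j)e_j,$$
$$S_k=\{k\}\cup P_1\cup\dots\cup P_{j-2}.$$
The $z_k$ span a dense subspace of $H_0$, and
$$y_{k-1}=\cos\vartheta_j\,y_k+\sin\vartheta_j\,z_k,\qquad\langle z_l,y_k\rangle=0\quad(l\in S_k).\tag{2}$$
All time intervals below are intervals of integers.

**Definition 5.** Let $\{\delta_j\}\subset(0,1/16]$ be nonincreasing. A *schedule* for $\{\delta_j\}$ consists of two sequences $r_n,s_n\ge1$ and, for each $k\ge1$, numbers $w_k>0$ and $\lambda_k\in(0,1]$, a sign $\sigma_k\in\{+,-\}$, and positive integers $n_k<m_k\le n_{k+1}$. Write
$$I_k=[n_k,m_k),\qquad\tilde I_k=[n_k,n_{k+1}),\qquad
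p_k(n)=\begin{cases}r_n\lambda_k/(1+r_n\lambda_k),&\sigma_k=+,\\ s_n\lambda_k/(1+s_n\lambda_k),&\sigma_k=-.\end{cases}$$
For every $j$ and every $k\in P_j$ we require the following.

(S1) $w_k\le2^{-k}\delta_{j+1}$ and $w_k|I_k|\ge1/\delta_j$.

(S2) $p_l(n)\ge1/2$ for $l\in S_k$ and $n\in I_k$.

(S3) For $l\notin S_k$, $\sum_{n\in I_k}w_lp_l(n)\le2^{-l}\delta_j$. If also $\langle z_l,y_k\rangle\ne0$, the same bound holds with $\tilde I_k$ in place of $I_k$.

A schedule determines two operators as follows. Let $H_1$ have orthonormal basis $e_1',e_2',\dots$, and let $H=H_0\oplus H_1\cong\ell^2$. Define $V:H_1\to H_0$ by $Ve_k'=\sqrt{w_k}\,z_k$. Then $\|V\|^2\le\sum w_k\le1/2$, so $Z=(I-V^*V)^{1/2}$ is invertible and $\|Z^{-1}\|^2\le2$. Put
$$\xi_k^\pm=Ze_k'\pm\sqrt{w_k}\,z_k.$$
Since $Z^2+V^*V=I$, each of the systems $\{\xi_k^+\}$ and $\{\xi_k^-\}$ is orthonormal. Together they span a dense subspace of $H$. Set $\lambda_k^{\sigma_k}=\lambda_k$ and $\lambda_k^{-\sigma_k}=1$, and define
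$$Ax=\sum_k\lambda_k^+\langle x,\xi_k^+\rangle\xi_k^+,\qquad Bx=\sum_k\lambda_k^-\langle x,\xi_k^-\rangle\xi_k^-.\tag{3}$$
These are positive contractions with $\ker A\cap\ker B=\{0\}$. Finally, let
$$F_n=I-J_{r_nA},\qquad G_n=I-J_{s_nB},\qquad q_n(x)=\langle(F_n+G_n)x,x\rangle.$$
We call bounded linear operators $T_n$ *$\kappa$-adapted* if, for all $n$ and all $x,y\in H$,
$$\|T_nx\|^2\le\|x\|^2-\kappa^{-1}q_n(x),\qquad|\langle x-T_nx,y\rangle|\le\kappa\sqrt{q_n(x)q_n(y)}.\tag{4}$$

**Lemma 6.** *Let $0<c\le1$ and $\theta_n,\mu_n,\nu_n\in[c,1]$. The operators*
$$T_n=(1-\theta_n)I+\theta_n(I-\nu_nG_n)(I-\mu_nF_n)$$
*are $3c^{-2}$-adapted. The operators $T_n=\frac12(J_{r_nA}+J_{s_nB})$ are $2$-adapted.*

*Proof.* Omit the index $n$, and note that $0\le F,G\le I$. For $x'=(I-\mu F)x$ we have
$$\|(I-\nu G)x'\|^2\le\|x\|^2-c\big(\langle Fx,x\rangle+\langle Gx',x'\rangle\big),$$
$$\langle Gx,x\rangle\le2\langle Gx',x'\rangle+2\langle Fx,x\rangle.$$
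These give the first inequality of (4). The second follows from $I-T=\theta(\mu F+\nu G-\mu\nu GF)$, the Cauchy–Schwarz inequality, and $|\langle GFx,y\rangle|\le\|Fx\|\|Gy\|\le\sqrt{q(x)q(y)}$.

For the average, use $I-T=(F+G)/2$ and $T^2\le T$. □

**Proposition 7.** *For each $\kappa\ge1$ there is a nonincreasing sequence $\{\delta_j\}\subset(0,1/16]$ with the following property. For every schedule for $\{\delta_j\}$ and all $\kappa$-adapted $T_n$, the vectors $T_n\cdots T_{n_1}e_0$, $n\ge n_1$, have norm at least $1/2$ and converge weakly to $0$.*

*Proof.* The proof has four steps. Constants $C$ depend only on $\kappa$, and $\{\delta_j\}$ is chosen in Step 4. For $k\in P_j$, write $\delta=\delta_j$ and $\Pi_k=T_{n_{k+1}-1}\cdots T_{n_k}$.

*Step 1. With $g_l=\xi_l^{-\sigma_l}$ and*
$$\tilde q_n(x)=\sum_l\langle g_l,x\rangle^2+\sum_lw_lp_l(n)\langle z_l,x\rangle^2,$$
*we have*
$$\tfrac13\tilde q_n\le q_n\le8\tilde q_n.\tag{5}$$

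Since $r_n,s_n\ge1$, (3) gives
$$q_n(x)=\sum_l\Big(p_l(n)\langle\xi_l^{\sigma_l},x\rangle^2+p_l'(n)\langle g_l,x\rangle^2\Big)$$
for some $p'_l(n)\in[1/2,1]$. Also $\xi_l^{\sigma_l}-g_l=2\sigma_l\sqrt{w_l}\,z_l$. Applying $(a+b)^2\le2a^2+2b^2$ to this identity in each direction gives (5).

*Step 2. We have $\|\Pi_ky_k-y_k\|\le C\sqrt\delta$.*

Since $q_n\le2\|\cdot\|^2$, (4) implies $\|x-T_nx\|^2\le Cq_n(x)$ and hence $q_n(T_nx)\le Cq_n(x)$. For any $x,y\in H$, put $d=x-y$. Then $T_nx-y=T_nd-(y-T_ny)$, so
$$
\begin{aligned}
\|T_nx-y\|^2&\le\|d\|^2-\kappa^{-1}q_n(d)+C\sqrt{q_n(y)q_n(d)}+Cq_n(y)\\
&\le\|x-y\|^2+Cq_n(y).
\end{aligned}\tag{6}
$$
We apply this with
$$y=y_k+Z^{-1}\sum_l\sigma_l\sqrt{w_l}\,\langle z_l,y_k\rangle e_l'.$$
This vector satisfies $\langle g_l,y\rangle=0$ and $\langle z_l,y\rangle=\langle z_l,y_k\rangle$ for every $l$. By (2), (5) and (S3), $\sum_{n\in\tilde I_k}q_n(y)\le8\delta$. Iterating (6) from $x=y$ gives $\|\Pi_ky-y\|^2\le C\delta$.

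Only indices $l$ in stages $j-1$, $j$ and $j+1$ contribute to $y-y_k$. So (S1) gives $\|y-y_k\|^2\le2\delta$. Since $\Pi_k$ is a contraction, the claim follows.

*Step 3. We have $\|\Pi_kz_k\|\le C(\log(1/\delta))^{-1/4}$.*

Let $L=|I_k|$, so that $L\ge1/\delta$ by (S1). Put
$$x^{(0)}=z_k,\qquad x^{(i+1)}=T_{n_k+i}x^{(i)},\qquad\varepsilon_i=q_{n_k+i}(x^{(i)}).$$
By (4), $\sum\varepsilon_i\le\kappa$. Moreover,
$$\sum_{\sqrt\delta L\le m<L}\frac1m\ge\log\frac1{2\sqrt\delta}\ge\frac14\log\frac1\delta.$$
Hence there is an $m$ with
$$\sqrt\delta L\le m<L,\qquad m\varepsilon_m\le\frac{4\kappa}{\log(1/\delta)}.\tag{7}$$
Let $x=x^{(m)}$, so that $\|x\|\le1$. By (5) and (S2), for every $n\in I_k$,
$$q_n(x)\le C\varepsilon_m+8\sum_{l\notin S_k}w_lp_l(n).$$
By (S3), $\sum_{i<m}q_{n_k+i}(x)\le C(m\varepsilon_m+\delta)$. Telescoping and using (4), we get
$$|\langle z_k-x,x\rangle|\le\kappa\sum_{i<m}\sqrt{\varepsilon_i\,q_{n_k+i}(x)}\le C(m\varepsilon_m+\delta)^{1/2}.$$
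On the other hand, (5), (S1), (S2) and (7) give
$$\langle z_k,x\rangle^2\le C\varepsilon_m/w_k\le C\delta L\varepsilon_m\le C\sqrt\delta\,m\varepsilon_m.$$
Together these estimates show that $\|x\|^2\le C(\log(1/\delta))^{-1/2}$. The remaining factors of $\Pi_k$ are contractions, so the claim follows.

*Step 4. Conclusion.*

By (2) and Steps 2 and 3, there is $C_0=C_0(\kappa)$ such that
$$\|\Pi_ky_{k-1}-\cos\vartheta_j\,y_k\|\le C_0(\log(1/\delta_j))^{-1/4}\qquad(k\in P_j).$$
Choose $\{\delta_j\}$ so that $C_0\sum_jK_j(\log(1/\delta_j))^{-1/4}\le1/4$. We also have
$$\prod_j(\cos\vartheta_j)^{K_j}\ge1-\sum_j\frac{\pi^2}{8K_j}>\frac34.$$
Since the $\Pi_k$ are contractions, the errors add, and $\|\Pi_k\cdots\Pi_1e_0\|\ge1/2$ for every $k$. The norms along the orbit are nonincreasing, so the bound holds at all times.

Finally, let $x_{n_1}=e_0$ and $x_{n+1}=T_nx_n$. Then $q_n(x_n)\to0$ by (4), while $q_n(x)\ge\frac12\lambda_k\langle\xi_k^\pm,x\rangle^2$ for every $k$. The $\xi_k^\pm$ span a dense subspace, so $x_n\rightharpoonup0$. □

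It remains to construct schedules. In the next two lemmas, $\{\delta_j\}\subset(0,1/16]$ is any nonincreasing sequence, $n_0$ is any positive integer, and $\phi$ is positive and nondecreasing. We write $t_j$ for the first time of stage $j$, that is, $t_j=n_k$ with $k=\min P_j$.

**Lemma 8.** *If $\sum1/\phi(n)<\infty$, there is a schedule with $n_1\ge n_0$ in which $r_n,s_n\to\infty$ and both $\phi(n)r_n$ and $\phi(n)s_n$ are nondecreasing.*

*Proof.* The two operators take turns, one stage each. Each coefficient decreases during its own stage and the next, and then jumps up.

Start with $n_1=n_0$. Given $n_k$, where $k\in P_j$, put
$$w_k=\frac{2^{-k}\delta_{j+1}}{n_k},\qquad m_k=n_k+\Big\lceil\frac1{w_k\delta_j}\Big\rceil,$$
and choose $n_{k+1}\ge m_k$ so that
$$\phi(m_k)\sum_{n\ge n_{k+1}}\frac1{\phi(n)}\le1.\tag{8}$$
Then (S1) holds.

Next choose $R_1<R_2<\cdots$ successively, setting $\lambda_k=\phi(m_k)/R_j$ for $k\in P_j$. We require
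$$R_j\ge(j+1)\phi(t_{j+2}),\qquad R_j\lambda_l\ge\phi(t_{j+2})\quad(l\in P_1\cup\dots\cup P_{j-1}).\tag{9}$$
For odd $j$, let $\sigma_k=+$ on $P_j$ and $r_n=R_j/\phi(n)$ on $[t_j,t_{j+2})$. For even $j$, let $\sigma_k=-$ on $P_j$ and $s_n=R_j/\phi(n)$ on $[t_j,t_{j+2})$. Extend the formulas for $j=1$ and $j=2$ back to $n=1$. Then $\lambda_k\le1$, $r_n,s_n\ge1$, and the two sequences have the stated properties.

For $l\in P_j$ we have
$$p_l(n)=\frac{\phi(m_l)}{\phi(m_l)+\phi(n)}\quad(t_j\le n<t_{j+2}),\qquad p_l(n)\ge\frac12\quad(n\ge t_{j+2}).\tag{10}$$
This gives (S2).

For (S3), let $k\in P_j$ and $l\notin S_k$. If $l>k$, then $\sum_{n\in\tilde I_k}w_lp_l(n)\le w_ln_l\le2^{-l}\delta_j$. If $l<k$, then $l\in P_{j-1}\cup P_j$, and (8) and (10) bound the same sum by $w_l\le2^{-l}\delta_j$. □

With a shared coefficient, a jump reactivates all the earlier indices at once. We therefore follow each jump by a stage so short that the indices of the preceding stage have no time to act.

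**Lemma 9.** *Suppose that*
$$\phi(m)\sum_{n\ge m}\frac1{\phi(n)}=o(m)\qquad(m\to\infty).\tag{11}$$
*Then there is a schedule with $n_1\ge n_0$ in which $r_n=s_n\to\infty$ and $\phi(n)r_n$ is nondecreasing.*

*Proof.* Take $\sigma_k=+$ for all $k$. The proof has three steps.

*Step 1. The times and weights.*

Within each stage $P_j$, define recursively
$$\tau_{\min P_j}=0,\qquad\omega_k=\frac{2^{-k}\delta_{j+1}}{1+\tau_k},\qquad\tau_k'=\tau_k+\Big\lceil\frac1{\omega_k\delta_j}\Big\rceil,$$
with $\tau_{k+1}=\tau_k'$ if $k+1\in P_j$. Let $\ell_j=\tau'_{\max P_j}$. For $k\in P_j$ we shall put
$$n_k=t_j+h_j\tau_k,\qquad m_k=t_j+h_j\tau_k',\qquad w_k=\omega_k/h_j,$$
where $h_j$ is a positive integer. This ensures (S1).

For $j=1,3,5,\dots$ in turn, choose a multiple $h_j$ of $\ell_{j+1}$ and set
$$t_j=h_j,\qquad t_{j+1}=t_j+h_j\ell_j,\qquad h_{j+1}=h_j/\ell_{j+1}.$$
Take $h_j$ larger than $n_0$ and than all $m_l$ already defined. For $l\in P_j\cup P_{j+1}$, the product $w_lm_l$ does not depend on $h_j$. By (11), we may therefore take $h_j$ so large that
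$$w_l\,\phi(m_l)\sum_{n\ge m_l}\frac1{\phi(n)}\le2^{-l}\delta_{i+1}\qquad(l\in P_i,\ i\in\{j,j+1\}).\tag{12}$$
Note that $\tilde I_k=I_k$ unless $k$ is the last index of an even stage.

*Step 2. The coefficients.*

Put $P_0=\emptyset$ and $t_0=1$. For even $j\ge0$, call $P_j\cup P_{j+1}$ a *group*, and set
$$r_n=s_n=\frac{R_j}{\phi(n)}\quad(t_j\le n<t_{j+2}),\qquad\lambda_l=\frac{\phi(m_l)}{R_j}\quad(l\in P_j\cup P_{j+1}).$$
Choose $R_0<R_2<\cdots$ successively so that (9) holds and $R_j\ge\phi(t_{j+2})\sum_{n<t_j}r_n$. Then $\lambda_l\le1$, $r_n\ge1$, $r_n\to\infty$, and $\phi(n)r_n$ is nondecreasing.

For $l$ in the group $P_j\cup P_{j+1}$, both assertions of (10) hold, and
$$\sum_{n<t_j}p_l(n)\le\lambda_l\sum_{n<t_j}r_n\le1.\tag{13}$$
Every element of $S_k\setminus\{k\}$ lies in a group preceding that of $k$, so (S2) follows.

*Step 3. Verification of* (S3).

Let $k\in P_j$ and $l\notin S_k$, and put $\Sigma=\sum_{n\in\tilde I_k}w_lp_l(n)$. There are five cases.

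1. If $l$ is in a later group, then $\Sigma\le w_l\le2^{-l}\delta_j$ by (13).
2. If $l>k$ and $l\in P_j$, then $|\tilde I_k|\le h_j\tau_l$, so $\Sigma\le\omega_l\tau_l\le2^{-l}\delta_j$.
3. If $j$ is even and $l\in P_{j+1}$, then $|\tilde I_k|\le t_{j+1}=h_{j+1}$, so $\Sigma\le\omega_l\le2^{-l}\delta_j$.
4. If $l<k$ is in the same group as $k$, then $\Sigma\le2^{-l}\delta_j$ by (10) and (12).
5. If $j$ is even and $l\in P_{j-1}$, then $|I_k|\le h_j\ell_j=h_{j-1}$. So the sum over $I_k$ is at most $\omega_l\le2^{-l}\delta_j$. Either $\tilde I_k=I_k$, or $k=\max P_j$, in which case $y_k=e_j$ is orthogonal to $z_l$.

This proves (S3). □

In the next two theorems, $N,M\ge1$, the weights $a_i,b_j$, and sequences $\alpha_n,\beta_n,\gamma_n$ satisfying (H1) are arbitrary and fixed.

**Theorem 10.** *Let $\phi$ be positive and nondecreasing. Consider coefficients satisfying* (H2) *for which every sequence $\{\phi(n)r_{n,i}\}_n$ and $\{\phi(n)s_{n,j}\}_n$ is nondecreasing.*

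(a) *If $\sum1/\phi(n)=\infty$, then* (W) *converges strongly to a point of $D$ for all such coefficients, all operators in $\mathcal E$ and all starting points.*

(b) *If $\sum1/\phi(n)<\infty$, there are such coefficients, all tending to $\infty$, and positive contractions $A_1,B_1$ on $\ell^2$ with the following property. With the other operators equal to zero, $D=\{0\}$, and for every $x_1$ outside a proper closed subspace,*
$$x_n\rightharpoonup0,\qquad\inf_n\|x_n\|>0.$$

*In particular, for $c\ge0$, imposing $r_{n+1}\ge r_n/(1+c/n)$ on each coefficient sequence guarantees strong convergence in $\mathcal E$ if and only if $c\le1$.*

*Proof.* Part (a) is Corollary 4(a).

For (b), put $c_0=\min\{1-\sup\gamma_n,\ a_1\inf\beta_n,\ 1-b_0\}$ and $\kappa=3c_0^{-2}$. Take $\{\delta_j\}$ from Proposition 7, and choose $n_0$ with $\sum_{n\ge n_0}\alpha_n\le1/4$. Take the schedule of Lemma 8, let $A_1=A$ and $B_1=B$ be given by (3), and put $r_{n,i}=r_n$ and $s_{n,j}=s_n$.

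Then $U_n=I-a_1F_n$ and $W_n=I-(1-b_0)G_n$. One iteration of (W) is the linear contraction
$$\widehat T_n=\gamma_nI+(1-\gamma_n)W_n\big[(1-\beta_n)I+\beta_n(1-\alpha_n)U_n\big].$$
Let $T_n$ be the same operator with $\alpha_n$ replaced by $0$. By Lemma 6, the $T_n$ are $\kappa$-adapted. Also $\|\widehat T_n-T_n\|\le\alpha_n$. Proposition 7 therefore gives
$$\|\widehat T_n\cdots\widehat T_{n_1}e_0\|\ge\tfrac12-\tfrac14\qquad(n\ge n_1).$$

The operator $W_n$ is positive and invertible, and the operator in brackets is positive. Their product is similar to a positive operator, so $\widehat T_n$ is invertible because $\gamma_n>0$. Hence some starting point gives $x_{n_1}=e_0$.

The starting points with $x_n\to0$ form a closed subspace, since the products of the $\widehat T_n$ are linear contractions. We have just shown that this subspace is proper. Outside it, the nonincreasing sequence $\|x_n\|$ has a positive limit. Weak convergence to $0$ follows from Step 2 of the proof of Theorem 3.

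For the last assertion, take $\phi(n)=\prod_{k<n}(1+c/k)$, which is comparable to $n^c$. □

**Theorem 11.** *Let $c_n\ge0$. Consider* (W) *with one shared coefficient sequence $r_{n,i}=s_{n,j}=r_n$ such that*
$$\inf_n r_n>0,\qquad r_{n+1}\ge\frac{r_n}{1+c_n/n}.\tag{14}$$

(a) *If $\{c_n\}$ is bounded, then* (W) *converges strongly to a point of $D$ for all operators in $\mathcal E$ and all starting points.*

(b) *If $c_n\to\infty$, however slowly, then the conclusion of Theorem 10(b) holds for some sequence $r_n\to\infty$ satisfying* (14).

*Proof.* Part (a) is Corollary 4(b).

For (b), put $\phi(n)=\prod_{k<n}(1+c_k/k)$. The second condition in (14) says that $\phi(n)r_n$ is nondecreasing. For every $c>1$, the sequence $\phi(n)/n^c$ is eventually nondecreasing. Thus, for large $m$,
$$\phi(m)\sum_{n\ge m}\frac1{\phi(n)}\le\sum_{n\ge m}\Big(\frac mn\Big)^c\le1+\frac m{c-1}.$$
Since $c$ is arbitrary, (11) holds. Now repeat the proof of Theorem 10(b), using Lemma 9 in place of Lemma 8. □

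**Remark 12.** The distinction drawn in [14, Remark 13] thus affects the mode of convergence. For example, a shared sequence with $n^2r_n$ nondecreasing always gives strong convergence in $\mathcal E$, while two separate sequences with this property need not. For separate sequences, $\phi(n)=n\log(n+1)$ is admissible, and $\phi(n)=n\log^{1+\epsilon}(n+1)$ is not admissible for any $\epsilon>0$.

Both thresholds also hold for plain alternating resolvents, $x_{n+1}=J_{s_nB}J_{r_nA}x_n$. Indeed, the proof of Theorem 3 allows $\alpha_n=\gamma_n=a_0=b_0=0$ and $\beta_n=1$. Lemma 6 covers this product, and resolvents of bounded positive operators are invertible.

The thresholds concern the classes of coefficients defined by $\phi$ or $\{c_n\}$. We do not characterize the individual sequences that give strong convergence, and we do not claim that the growth bound in Corollary 4(c) is optimal.

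We end with the consequence for products of positive contractions.

**Corollary 13.** *There are positive contractions $X_1\ge X_2\ge\cdots$ on $\ell^2$, a permutation $\pi$ of the positive integers and a vector $x$ such that $X_{\pi(n)}\cdots X_{\pi(1)}x$ converges weakly but not strongly.*

*Proof.* Take $\{\delta_j\}$ from Proposition 7 with $\kappa=2$, and apply Lemma 9 with $\phi(n)=2^n$. The operators $\Theta(r)=\frac12(J_{rA}+J_{rB})$ are invertible positive contractions, and they decrease as $r$ increases.

Since $r_n\to\infty$, we can write $r_n=r'_{\pi(n)}$, where $\pi$ is a permutation and $r_1'\le r_2'\le\cdots$. Put $X_n=\Theta(r_n')$. The operators $X_{\pi(n)}=\Theta(r_n)$ are $2$-adapted by Lemma 6. Choose $x$ so that the first $n_1-1$ of them carry it to $e_0$, and apply Proposition 7. □
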